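# Averaging Least-Squares Networks in Distribution Space Squares the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Li and Shen relax network training to an optimization problem over distributions. In their regression experiment, they fit the outer weights of each sampled network by least squares and assume that the neurons may be sampled independently. We determine how much the resulting average gains over the best single network of the same width $N$. The relative error can at most be squared, and we show that squared rates are attained with independent neurons drawn from a suitable fixed-point distribution. For the convex hull of any bounded dictionary with a positive margin, Maurey's rate $N^{-1/2}$ becomes $N^{-1}$. We find the exact worst-case error for every $N$, and it is the same for product distributions as for arbitrary ones. For the test functions of Cai, Li and Shen, the error improves from order $N^{-2}$ to exactly order $N^{-4}$. For positive ReLU mixtures on the $d$-sphere, it improves from $N^{-1/2-3/(2d)}$ to $N^{-1-3/d}$, with no further smoothness assumption.

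## 1 Introduction

Least-squares regression with a one-hidden-layer network of width $N$ is a problem of the form
$$
\inf_{S\in\mathcal D^N}\ \inf_{a\in\mathbb R^N}\Big\|f-\sum_{j=1}^N a_j\psi_j\Big\|^2,\qquad S=(\psi_1,\dots,\psi_N).
$$
Here $f$ lies in a real separable Hilbert space $\mathcal U$, and the dictionary $\mathcal D\subset\mathcal U$ is a bounded Borel set of neurons. For example, one may take $\mathcal U=L^2(-1,1)$ and $\psi_\theta(x)=\operatorname{ReLU}(x\cos\theta+\sin\theta)$. The inner problem is solved by the orthogonal projection $P_Sf$ onto the span of $S$. Writing $Q_S=I-P_S$, the best network has error
$$
\sigma_N(f)=\inf_S\|Q_Sf\|.
$$

Cai, Li and Shen (2020) replace the search for one parameter by the search for a distribution, and predict with the mean network. In their Section 5.1 they make two further reductions. Only the inner weights are sampled, with the outer weights fitted separately for each sample. Then the distribution is restricted to be a product. These steps lead to
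$$
E_N(f)=\inf_{\mu}\big\|f-\mathbb E_{S\sim\mu}P_Sf\big\|,\qquad
E_N^\otimes(f)=\inf_{\rho}\big\|f-\mathbb E_{S\sim\rho^{\otimes N}}P_Sf\big\|,
$$
where $\mu$ and $\rho$ range over probability measures on $\mathcal D^N$ and $\mathcal D$.

The first reduction changes the problem. With free outer weights, averages of narrow networks include every wide network. With fitted outer weights, no member can be adjusted to compensate for the others. The second reduction gives up convexity, and its accuracy is left as an assumption. All that is immediate is $E_N\le\sigma_N$ and $E_N\le E_N^\otimes$.

We therefore ask: how much better than the best network can an average of least-squares networks be, and how much of the gain survives independent sampling? We obtain the following answers.

| Setting | $\sigma_N$ | $E_N$ and $E_N^\otimes$ |
|---|---|---|
| Worst case for radius $B$ and margin $\gamma\ge B/\sqrt N$ (Thm. 3) | $B/\sqrt N$ | $\gamma B^2/(N\gamma^2+B^2)$ |
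| Test functions of Cai, Li and Shen (Thm. 5) | $\asymp N^{-2}$ | $\asymp N^{-4}$ |
| ReLU mixtures on $\mathbb S^d$ (Thm. 6) | $\asymp N^{-1/2-3/(2d)}$ | $\asymp N^{-1-3/d}$ |

## 2 Related work

The benchmark for a single network is Maurey's rate $N^{-1/2}$ (Barron, 1993). For ReLU neurons it improves to $N^{-1/2-3/(2d)}$ (Siegel and Xu, 2024). Applied to an average through Jensen's inequality, such bounds return the same rate. Welper (2026) also optimizes the sampling distribution, and the bias of the mean least-squares network enters his estimates as an error term. His objective is the mean squared error of one sampled network, whereas ours is this bias.

That averaging can square a rate was shown for purely random forests and smooth targets by Arlot and Genuer (2014). For random features, the mean projection is approximately a ridge operator under sub-Gaussian or concentration hypotheses (Dereziński et al., 2020; Defilippis et al., 2024), and Ruben et al. (2024) derive scaling laws for ensembles from such approximations. In weak-to-strong generalization, Medvedev et al. (2025) prove that a student can at most square the loss of its teacher. Oliveira and Paquette (2026) attain this limit for spherical harmonics under a Gaussian universality assumption. Our Prop. 1 is the same kind of Cauchy–Schwarz obstruction. Our upper bounds differ in that they assume neither concentration nor universality, and they cover rough targets.

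For correlated neurons, an exact identity is available: the mean projection under a determinantal process is a ridge operator (see Dereziński and Mahoney, 2021; the idea goes back to Leamer and Chamberlain, 1976). Squared rates for correlated neurons and random width can be deduced from it, so the main issue here is independence. We replace the identity by an equilibrium argument in the manner of Nash (1951). The resulting complementarity condition resembles the characterization of convex regression by Groeneboom et al. (2001).

Finally, Cui and Yang (2026) compare averaging and selection for non-nested least-squares models in noisy regression, under conditions that balance bias against variance. We study approximation error at a prescribed width.

## 3 Equilibria in distribution space

This section gives the two facts on which all our results rest. The longer proofs are collected in Appendix A. Throughout, $C$ and $c$ are positive constants independent of $N$.

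First, there is a limit to the gain. Since $\langle f,\mathbb E Q_Sf\rangle=\mathbb E\|Q_Sf\|^2\ge\sigma_N(f)^2$, the Cauchy–Schwarz inequality gives the following.

**Proposition 1.** *For every dictionary and every $f\ne0$,*
$$
E_N^\otimes(f)\ge E_N(f)\ge\sigma_N(f)^2/\|f\|.
$$

To approach this limit we need a condition on the dictionary and a choice of distribution.

**Definition (margin).** The *margin* $\gamma$ of $\mathcal D$ is the distance from $0$ to the affine hull of $\mathcal D$. When it is positive, $1/\gamma$ is the least norm of a vector $g$ with $\langle\psi,g\rangle=1$ for all $\psi\in\mathcal D$.

Rescaling neurons does not change the projections. Nonnegative neurons in $L^2$ of a probability measure, normalized to have mean one, have margin at least $1$.

**Definition (equilibrium).** Let $\mathcal D$ be finite, and let $r_\rho=\mathbb E_{S\sim\rho^{\otimes N}}Q_Sf$ be the mean residual. We call $\rho$ an *equilibrium of level $\lambda$* if $\langle\psi,r_\rho\rangle\le\lambda$ for all $\psi\in\mathcal D$, with equality on $\operatorname{supp}\rho$.

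In words, one samples only those neurons that are most correlated with the residual of the whole average.

**Proposition 2.** *Let $\mathcal D$ be finite with margin $\gamma\ge0$, and let $f\in\operatorname{conv}\mathcal D$. An equilibrium exists. Every equilibrium satisfies*
$$
\mathbb E\|Q_Sf\|^2\le\lambda,\qquad
\gamma\|r_\rho\|\le\lambda\le\mathbb E\|Q_Sh\|^2\quad\text{for all }h\in\operatorname{conv}(\operatorname{supp}\rho).
$$

The second chain bounds an error by a *squared* error. Moreover, $h$ may be chosen after $\rho$, so we can take a function that samples from $\rho$ approximate well. No explicit description of the equilibrium is needed.

## 4 Error bounds for product distributions

Choosing $h$ to be the mean neuron already gives the order $1/N$. A refinement gives the exact worst case.

**Theorem 3 (Exact error).** *Let $N\ge1$, $B>0$, $\gamma\ge0$ and $s=\max\{\gamma,B/\sqrt N\}$. Take suprema over all dictionaries of margin at least $\gamma$ contained in some ball of radius $B$, and over all $f\in\overline{\operatorname{conv}}\,\mathcal D$. Then*
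$$
\sup E_N^\otimes(f)=\sup E_N(f)=\frac{sB^2}{Ns^2+B^2},
\qquad\text{whereas}\qquad \sup\sigma_N(f)=\frac B{\sqrt N}.
$$

Thus the product assumption costs nothing in the worst case. The theorem also shows that the margin is needed. For $\gamma=0$ the value is $B/(2\sqrt N)$, so averaging gains exactly a factor of two.

**Remark.** The choice of distribution matters. For $f=\int\psi\,d\nu$, Maurey's argument samples from $\nu$ itself. This can leave $\|r_\nu\|\ge cN^{-1/2}$ even when $B=\gamma=1$ (Appendix A.2).

**Remark.** In practice one averages $R$ independent networks. At an equilibrium with $\gamma>0$, Prop. 2 gives $\lambda\le B^2/N$, and hence
$$
\mathbb E\Big\|f-\frac1R\sum_{i=1}^RP_{S_i}f\Big\|^2\le\frac{B^4}{\gamma^2N^2}+\frac{B^2}{NR}.
$$
For $R\le N\gamma^2/B^2$, this is within a factor of two of Maurey's bound for one jointly fitted network of width $NR$.

Compactness improves the rate. Let $d_m(\mathcal D)=\inf_{\dim V\le m}\sup_{\psi\in\mathcal D}\operatorname{dist}(\psi,V)$ denote the Kolmogorov width.

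**Theorem 4 (Compact dictionaries).** *Suppose that $\mathcal D$ has margin at least $\gamma>0$ and $d_m(\mathcal D)\le B(m+1)^{-\beta}$ for all $m\ge0$, where $\beta>0$. Then every $f\in\overline{\operatorname{conv}}\,\mathcal D$ satisfies*
$$
E_N^\otimes(f)\le C_\beta\,B^2\gamma^{-1}N^{-1-2\beta}.
$$
*The order in $N$ is optimal for every $\beta$.*

## 5 ReLU regression problems

We now give matching upper and lower bounds for individual targets. Constants in this section may depend on the target.

### 5.1 1D regression problem

Take $\mathcal U=L^2(-1,1)$ and the neurons $\psi_\theta$, $\theta\in[0,2\pi]$. Cai, Li and Shen draw the angles independently from $\rho_{n,\alpha}=\sum_{i=1}^n\alpha_i\phi_i$, where $\alpha$ is a probability vector and the $\phi_i$ are triangular densities on a grid of mesh $2\pi/n$. Their targets are trigonometric polynomials with up to two added jumps.

Theorem 4 does not apply directly, because the second derivative changes sign and the margin degenerates at inflection points and endpoints. A local version of the equilibrium argument handles both difficulties.

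**Theorem 5.** *Let $-1=b_0<\dots<b_m=1$. Suppose that on each $(b_{j-1},b_j)$ the function $f$ is convex or concave and extends to a $C^2$ function on the closed interval. If $f$ is not piecewise affine, then*
$$
\sigma_N(f)\asymp N^{-2},\qquad E_N(f)\asymp E_N^\otimes(f)\asymp N^{-4}.
$$
*For each $N$ and all sufficiently large $n$, the bound $CN^{-4}$ is attained by a mixture $\rho_{n,\alpha}$.*

In terms of the squared loss, the global optimum in parameter space is of order $N^{-4}$, and the optimum over their mixture families is of order $N^{-8}$. For large widths, the distribution-space formulation therefore wins even against a perfect optimizer in parameter space.

### 5.2 Regression in higher dimensions

Let $\psi_w(x)=\operatorname{ReLU}(w\cdot x)$ with $|w|=1$, and let $f=\int\psi_w\,d\nu(w)$. For standard Gaussian inputs, $\sqrt{2\pi}\,\psi_w$ has mean $1$ and variance $\pi-1$. Theorem 3 gives, in every dimension and for every finite measure $\nu\ge0$,
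$$
E_N^\otimes(f)\le\frac{\pi-1}{N}\,\|f\|_{L^1}.
$$
In fixed dimension we can identify the exact order.

**Theorem 6.** *Let $\mathcal U=L^2(\mathbb S^d)$, $d\ge1$. Let $\nu$ be a finite signed measure on $\mathbb S^d$ whose even part has a nonzero absolutely continuous component. Assume one of the following:*

*(a) $\operatorname{supp}\nu_+$ is disjoint from $\pm\operatorname{supp}\nu_-$, as holds whenever $\nu\ge0$;*

*(b) $f$ belongs to the Sobolev space $H^{d+3}(\mathbb S^d)$.*

*Then*
$$
E_N(f)\asymp E_N^\otimes(f)\asymp\sigma_N(f)^2\asymp N^{-1-3/d}.
$$

In case (b), uniform sampling suffices, as the ridge approximations of Section 2 suggest. Case (a) allows any nonzero nonnegative integrable density, together with an arbitrary nonnegative singular part.

## 6 Conclusion

Averaging separately fitted networks can at most square the relative error, and independent neurons attain the squared rate in the three settings above. This justifies the product assumption of Cai, Li and Shen exactly in the worst case, and up to constants for their own test functions. Our results concern the population squared loss with unconstrained outer weights, and they are existence results. We do not bound the number of mixture components in Theorem 5, nor do we prove that an algorithm finds the equilibrium.

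## Appendix A. Proof of results

The map $f\mapsto E_N^\otimes(f)$ is $1$-Lipschitz, and the hypotheses of Theorems 3 and 4 pass to subsets of $\mathcal D$. For their upper bounds we may therefore assume that $\mathcal D$ is finite and $f\in\operatorname{conv}\mathcal D$.

### A.1 Equilibrium distributions

**Proof of Prop. 2.** The vector $U(\rho)=(\langle\psi,r_\rho\rangle)_{\psi\in\mathcal D}$ is a polynomial function of $\rho$ on the probability simplex $\Lambda$. By Brouwer's theorem, the map $\rho\mapsto\operatorname{Proj}_\Lambda(\rho+U(\rho))$ has a fixed point. There $U(\rho)\cdot(\rho'-\rho)\le0$ for all $\rho'\in\Lambda$. So $\rho$ is supported on the largest coordinates of $U(\rho)$ and is an equilibrium.

Now take any equilibrium and write $r=r_\rho$. Since $f\in\operatorname{conv}\mathcal D$,
$$
0\le\mathbb E\|Q_Sf\|^2=\langle f,r\rangle\le\lambda.
$$
For $h\in\operatorname{conv}(\operatorname{supp}\rho)$ we obtain
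$$
\lambda=\langle h,r\rangle=\mathbb E\langle Q_Sh,Q_Sf\rangle\le\big(\mathbb E\|Q_Sh\|^2\big)^{1/2}\lambda^{1/2},
$$
which gives $\lambda\le\mathbb E\|Q_Sh\|^2$.

If $\gamma>0$, take $g$ from the definition of the margin and put $z=\lambda g-r$. Then $\langle\psi,z\rangle\ge0$ on $\mathcal D$, with equality on $\operatorname{supp}\rho$. Hence $z\perp P_Sf$ almost surely, and $\langle r,z\rangle=\langle f,z\rangle\ge0$. This says that $\|r\|^2\le\lambda\langle r,g\rangle\le\lambda\|r\|/\gamma$. ∎

### A.2 The exact worst case

**Proof of Thm. 3.** Put $\kappa=B^2/N$ and take an equilibrium with mean residual $r$. Let $h=\int\psi\,d\rho$ and $\bar\psi=N^{-1}\sum_j\psi_j$, so that $\mathbb E\|h-\bar\psi\|^2\le\kappa$. Since $Q_S\bar\psi=0$, the vector $x=r+th$ satisfies
$$
\mathbb E\|Q_Sx\|^2\le\mathbb E\|r+t(h-\bar\psi)\|^2\le\|r\|^2+t^2\kappa.
$$
Also $\mathbb E\langle Q_Sx,Q_Sf\rangle=\langle x,r\rangle=\|r\|^2+t\lambda$. Therefore
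$$
0\le\mathbb E\|Q_S(x-f)\|^2\le-\|r\|^2+t^2\kappa-2t\lambda+\lambda.
$$
The choice $t=\lambda/\kappa$ gives $\|r\|^2+\lambda^2/\kappa\le\lambda$. If $r\ne0$, set $y=\lambda/\|r\|$, which is at least $\gamma$ by Prop. 2. Then
$$
\|r\|\le\frac{y\kappa}{y^2+\kappa}\le\frac{s\kappa}{s^2+\kappa}=\frac{sB^2}{Ns^2+B^2}.
$$

For the lower bound, let $e_0,e_1,\dots$ be orthonormal and let $y\ge\gamma$ be positive. Take $\mathcal D=\{ye_0+Be_j:j\ge1\}$ and $f=ye_0\in\overline{\operatorname{conv}}\,\mathcal D$. The margin is $y$, and
$$
\sigma_N(f)^2=\min_{a\in\mathbb R}\big(y^2(1-a)^2+\kappa a^2\big)=\frac{y^2\kappa}{y^2+\kappa}.
$$
At $y=s$, Prop. 1 matches the upper bound. Letting $y\to\infty$ shows that Maurey's bound $\sigma_N^2\le\kappa$ is also sharp. ∎

**Sampling from the representing measure.** Take $\psi_j=e_0+e_j$. Let $\nu$ give mass $1/(2N)$ to each of the first $N$ indices and mass $1/(2N^3)$ to each of the next $N^3$. If $T$ is the set of sampled indices, the fitted coefficient of $\psi_j$ for $j\in T$ is $\nu_j+b$, where $b=(1-\nu(T))/(|T|+1)$.

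Put $p=1-e^{-1/2}>1/3$. By Chebyshev's inequality, $\nu(T)\to p/2$ and $|T|/N\to p+1/2$ in probability. Since $b\ge0$ and $\mathbb P(1\in T)\to p$,
$$
\limsup_{N\to\infty}N\langle r_\nu,e_1\rangle\le\frac{1-p}2-\frac{p(2-p)}{1+2p}=\frac{1-3p}{2+4p}<0.
$$
The coordinates $1,\dots,N$ of $r_\nu$ are equal, so $\|r_\nu\|\ge cN^{-1/2}$ for large $N$.

### A.3 Sampling from a compact dictionary

**Lemma 7.** *Assume the width bound of Thm. 4. Let $\rho$ be any probability measure on $\mathcal D$, let $N\ge2$ and put $M=\lfloor N/2\rfloor$. For a suitable $C_\beta$, the set*
$$
\mathcal G=\big\{\psi\in\mathcal D:\ \mathbb E_{S'\sim\rho^{\otimes M}}\|Q_{S'}\psi\|^2\le C_\beta B^2M^{-2\beta}\big\}
$$
*has $\rho(\mathcal G)\ge1/2$. If $a\in L^2(\rho)$ vanishes outside $\mathcal G$ and $h=\int a(\psi)\psi\,d\rho$, then*
$$
\mathbb E_{S\sim\rho^{\otimes N}}\|Q_Sh\|^2\le C_\beta B^2M^{-1-2\beta}\|a\|_{L^2(\rho)}^2.
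$$

**Proof.** There are three steps.

(1) In any finite list from $\mathcal D$, at most $2m$ entries lie at distance greater than $2d_m(\mathcal D)$ from the span of the others. Indeed, let $\psi_1,\dots,\psi_k$ be these entries and let $\delta$ be the least of their distances. They have biorthogonal vectors $\psi_i^*$ of norm at most $1/\delta$. Choose an orthogonal projection $\Pi$ of rank at most $m$ with $\|\psi-\Pi\psi\|\le\delta/2$ on $\mathcal D$.

The matrix $(\langle\psi_i^*,(I-\Pi)\psi_j\rangle)_{i,j\le k}$ is the identity minus a matrix of rank at most $m$, so its nuclear norm is at least $k-m$. It is also a product of two operators with Hilbert–Schmidt norms at most $\sqrt k/\delta$ and $\sqrt k\,\delta/2$. Hence $k-m\le k/2$, as claimed.

(2) For $j\ge0$ put
$$
\ell_j=\lfloor M2^{-j}\rfloor,\qquad m_j=\lfloor M4^{-j}/16\rfloor,\qquad \varepsilon_j=2B(16\cdot4^j/M)^\beta\ge2d_{m_j}(\mathcal D).
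$$
Let $q_j(\psi)$ be the probability that $\psi$ is farther than $\varepsilon_j$ from the span of $\ell_j$ independent samples. By step (1) and exchangeability,
$$
\int q_j\,d\rho\le\frac{2m_j}{\ell_j+1}\le\frac{2^{-j}}8.
$$
By Markov's inequality and a union bound, the set of $\psi$ with $q_j(\psi)\le1/2$ for all $j$ has measure at least $1/2$. Since $S'$ contains $2^j$ disjoint groups of size $\ell_j$, each such $\psi$ satisfies $\mathbb P(\|Q_{S'}\psi\|>\varepsilon_j)\le2^{-2^j}$. Consequently,
$$
\mathbb E\|Q_{S'}\psi\|^2\le\varepsilon_0^2+\sum_{j\ge0}\varepsilon_{j+1}^2\,2^{-2^j}= C_\beta B^2M^{-2\beta}.
$$

(3) Let $S'$ consist of the first $M$ entries of $S$, and put $\hat h=M^{-1}\sum_{i=M+1}^{2M}a(\psi_i)\psi_i$. Then $\|Q_Sh\|\le\|Q_{S'}(h-\hat h)\|$. Computing the variance conditionally on $S'$ gives
$$
\mathbb E\|Q_Sh\|^2\le\frac1M\int a(\psi)^2\,\mathbb E\|Q_{S'}\psi\|^2\,d\rho(\psi),
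$$
which proves the second claim. ∎

**Proof of Thm. 4.** Take an equilibrium. If $N=1$, then $\lambda\le B^2$ by Prop. 2. Otherwise, apply Lemma 7 with $a=\mathbf 1_{\mathcal G}/\rho(\mathcal G)$. Then $\|a\|_{L^2(\rho)}^2\le2$ and $h\in\operatorname{conv}(\operatorname{supp}\rho)$, so Prop. 2 gives the bound.

For optimality, let $f$ be the centroid of $\{e_0+\varepsilon e_j:1\le j\le2N\}$, where $\varepsilon=(2N+1)^{-\beta}$. The hypotheses hold with $B=2$ and $\gamma=1$. Every network omits at least $N$ coordinates, so $\sigma_N(f)^2\ge\varepsilon^2/(4N)$. Now apply Prop. 1. ∎

### A.4 Linear splines with random knots

For a finite list $\mathbf t$ of knots in a closed interval, let $V(\mathbf t)$ be the space of functions that are affine between knots and continuous at every knot occurring only once. It is spanned by the affine functions, the hinges $(x-t_i)_+$, and the steps $\mathbf 1_{x>t_i}$ at repeated knots. Write $P_{\mathbf t}$ for the projection onto it, and $Q_{\mathbf t}=I-P_{\mathbf t}$.

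For an interior point $t$ that is not a knot, let $J_k$ be the closed interval from the $k$-th knot on its left to the $k$-th knot on its right. Knots are counted with multiplicity, and the endpoint is used if there are too few. The next lemma records two standard facts; the second uses the argument of Ciesielski (1963).

**Lemma 8.** *(i) For $f\in L^2$ and lists of fixed length, $\mathbf t\mapsto Q_{\mathbf t}f$ is continuous in $L^2$.*

*(ii) If $f\in C^2[0,1]$ and $|f''|\le1$, then*
$$
\|Q_{\mathbf t}f\|_{L^\infty(J_1)}\le C\sum_{k\ge1}2^{-k}|J_k|^2.
$$
*In particular, $\|Q_{\mathbf t}f\|_\infty\le C$.*

**Proof.** (i) Let $\mathbf t_n\to\mathbf t$. Every element of $V(\mathbf t)$ is a strong limit of elements of $V(\mathbf t_n)$, because a step is a limit of steps or of divided differences of hinges.

Conversely, every weak subsequential limit of elements of $V(\mathbf t_n)$ lies in $V(\mathbf t)$. On compact intervals free of limiting knots, the elements are eventually affine with convergent coefficients. The matching condition at a simple interior knot then passes to the limit.

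Hence $P_{\mathbf t_n}f\to P_{\mathbf t}f$ weakly. The convergence is strong because $\|P_{\mathbf t_n}f\|^2=\langle P_{\mathbf t_n}f,f\rangle$.

(ii) Let $v$ be $f$ minus its piecewise linear interpolant at the knots and endpoints. Then $Q_{\mathbf t}f=v-P_{\mathbf t}v$, and $|v|\le|J_k|^2/8$ on $J_k$. The projection decouples at repeated knots, so we work on the block containing $t$ and write $P_{\mathbf t}v=\sum_i u_iB_i$ in its hat basis.

Dividing the normal equations by their diagonal entries gives $(I+T)u=y$. Here $T$ is tridiagonal with absolute row sums $1/2$, and $|y_i|\le\frac32\|v\|_{L^\infty(\operatorname{supp}B_i)}$. Thus $u=\sum_{k\ge0}(-T)^ky$. At either endpoint of $J_1$, the $k$-th term involves only hats supported in $J_{k+2}$, so it is at most $C2^{-k}|J_{k+2}|^2$. ∎

**Lemma 9.** *Let $f\in C^2[0,1]$ with $0\le f''\le1$, and let $0<p\le1$. There is a probability measure $\rho$ on $[0,1]$ such that a list $\mathbf t$ of $\operatorname{Bin}(N,p)$ independent knots with law $\rho$ satisfies*
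$$
\|\mathbb EQ_{\mathbf t}f\|\le C(pN)^{-4}.
$$

**Proof.** Put $M=pN$, $\omega(t)=t(1-t)$ and $G=\omega^{7/4}$. Then $G\in H_0^2(0,1)$, so $g=G''\in L^2$. There are four steps.

(1) *Equilibrium.* Define $Y_{\mathbf t}(t)=\langle(\cdot-t)_+,Q_{\mathbf t}f\rangle$ and $Y_\rho=\mathbb EY_{\mathbf t}$. We have $Y_{\mathbf t}''=Q_{\mathbf t}f$. By orthogonality, $Y_{\mathbf t}$ vanishes at the knots, and it vanishes together with its derivative at $0$ and $1$. Lemma 8(ii) therefore gives
$$
|Y_\rho(t)|\le C\omega(t)^2. \tag{1}
$$
By (1) and Lemma 8(i), the function $U(\rho,t)=Y_\rho(t)/G(t)$, extended by zero at $t=0,1$, is jointly continuous when measures carry the weak topology.

We use the theorem of Glicksberg (1952): a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. Apply it to the correspondence that sends $\rho$ to the probability measures on $\arg\max_tU(\rho,t)$. We obtain $\rho$ and $\lambda\ge0$ with $Y_\rho\le\lambda G$ everywhere and equality on $\operatorname{supp}\rho$.

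(2) *Reduction to the level.* Let $r=\mathbb EQ_{\mathbf t}f$ and $Z=\lambda G-Y_\rho\in H_0^2$. Since $Z$ is nonnegative and $C^1$, both $Z$ and $Z'$ vanish on $\operatorname{supp}\rho\cup\{0,1\}$. The function $z=Z''=\lambda g-r$ satisfies
$$
\langle z,(\cdot-t)_+\rangle=Z(t),\qquad\langle z,\mathbf 1_{x>t}\rangle=-Z'(t).
$$
So $z\perp V(\mathbf t)$ almost surely. Therefore $\langle r,z\rangle=\langle f,z\rangle=\int f''Z\ge0$, and $\|r\|\le\lambda\|g\|$. It remains to prove $\lambda\le CM^{-4}$. We may assume $\lambda>0$, in which case $\operatorname{supp}\rho\subset(0,1)$.

(3) *A well-sampled point.* Let $\tau$ be the probability measure with density proportional to $\omega^{-7/8}$. We claim that some $t\in\operatorname{supp}\rho$ satisfies
$$
\rho(J)\ge\tau(J)/2\quad\text{for every closed interval }J\subset[0,1]\text{ containing }t. \tag{2}
$$
Otherwise, after slight enlargement, the support is covered by relatively open intervals with $\rho(J)<\tau(J)/2$. A minimal finite subcover covers each point at most twice. This gives the contradiction $1\le\sum\rho(J)<\frac12\sum\tau(J)\le1$.

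(4) *Evaluation at this point.* Fix $t$ as in (2). If $t$ is a knot, then $Y_{\mathbf t}(t)=0$. Let $\mathcal A$ be the complementary event. On $\mathcal A$, the function $Y_{\mathbf t}$ vanishes at both ends of $J_1$, so Lemma 8(ii) gives
$$
|Y_{\mathbf t}(t)|\le\tfrac18|J_1|^2\|Q_{\mathbf t}f\|_{L^\infty(J_1)}\le C\sum_{k\ge1}2^{-k}|J_k|^4. \tag{3}
$$

If $\mathcal A$ holds and $\tau(J_k\cap[t,1])>s$, then the interval $[t,t']$ of $\tau$-measure $s$ contains fewer than $k$ knots. Its knot count $X$ is binomial, with mean at least $Ms/2$ by (2). Hence
$$
\mathbb P(X<k)\le e^k\,\mathbb Ee^{-X}\le e^{k-Ms/4}.
$$
The same holds to the left of $t$. Thus $\mathbb E[\tau(J_k)^q\mathbf 1_{\mathcal A}]\le C_q(k/M)^q$ for $q\ge1$.

Since $\omega$ is $1$-Lipschitz, $\tau(J_k)\ge c|J_k|(\omega(t)+|J_k|)^{-7/8}$. It follows that
$$
|J_k|\le C\big(\omega(t)^{7/8}\tau(J_k)+\tau(J_k)^8\big).
$$
Inserting this in (3) and also using (1), we obtain
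$$
|Y_\rho(t)|\le C\omega(t)^{7/2}M^{-4}+C\min\{M^{-32},\omega(t)^2\}\le CM^{-4}\omega(t)^{7/4}.
$$
The last step uses $\min\{a,b\}\le a^{1/8}b^{7/8}$. Since $Y_\rho(t)=\lambda\,\omega(t)^{7/4}$, the lemma follows. ∎

**Proof of Thm. 5.** *Upper bound.* For $\theta\in\Gamma_0=[0.4\pi,0.6\pi]$, the neuron $\psi_\theta$ is affine on $[-1,1]$, and two distinct such neurons span the affine functions. For $\theta\in\Gamma_1=[0.7\pi,1.3\pi]$, it is a positive multiple of $(t-x)_+$ with knot $t=-\tan\theta$.

Given $N$ angles in $\Gamma_0\cup\Gamma_1$, let $\mathbf t$ list the knots of those in $\Gamma_1$, clipped to $[-1,1]$. If the angles are distinct and at least two lie in $\Gamma_0$, then $Q_S=Q_{\mathbf t}$.

After rescaling and possibly changing sign, Lemma 9 with $p=1/(3m)$ gives a knot distribution $\rho_j$ on each $[b_{j-1},b_j]$. Identify knots with angles in $[3\pi/4,5\pi/4]$, and set
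$$
\rho^*=\frac13\,\delta_{\theta=\pi/2}+\frac1{3(m+1)}\sum_{j=0}^m\delta_{b_j}+\frac1{3m}\sum_{j=1}^m\rho_j.
$$
Outside an event of probability at most $Ce^{-cN}$, every $b_j$ is drawn at least twice. In that case $Q_{\mathbf t}f$ agrees on each subinterval with the residual in Lemma 9. All residuals have norm at most $\|f\|$, so $\|\mathbb E_{\rho^*}Q_{\mathbf t}f\|\le CN^{-4}$.

Assign the mass of $\rho^*$ to the nearest triangular densities. This gives mixtures $\rho_{n,\alpha}$ that converge weakly to $\rho^*$ and are eventually supported in $\Gamma_0\cup\Gamma_1$. Under these mixtures the angles are almost surely distinct. By Lemma 8(i),
$$
\limsup_{n\to\infty}\|\mathbb E_{\rho_{n,\alpha}}Q_Sf\|\le\|\mathbb E_{\rho^*}Q_{\mathbf t}f\|+Ce^{-cN}\le CN^{-4}.
$$

*Lower bound.* There is an interval on which $|f''|\ge c$. Divide it into $2N$ equal parts. A network of width $N$ is affine on at least $N$ of them, and each of these contributes at least $cN^{-5}$ to the squared error. Together with Prop. 1, this gives
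$$
cN^{-4}\le\sigma_N(f)^2\le\|f\|E_N(f)\le\|f\|E_N^\otimes(f)\le CN^{-4}.\qquad∎
$$

### A.5 ReLU networks on the sphere

**Proof of Thm. 6.** Give $\mathbb S^d$ its uniform probability measure, and put $s=(d+3)/2$. The operator $(Ty)(w)=\langle\psi_w,y\rangle$ multiplies spherical harmonics of degree $\ell$ by a number $\eta_\ell$. This number vanishes for odd $\ell\ge3$, and otherwise $|\eta_\ell|\asymp(1+\ell)^{-s}$ (Bach, 2017, Appendix D).

Two consequences follow. First, every smooth even function $\Psi$ equals $Ty$ for some $y$ with $\|y\|\le C\|\Psi\|_{H^s}$. Second, the part of $\psi_w$ of degree above $L$ has squared norm at most
$$
C\sum_{\ell>L}\ell^{d-1}\eta_\ell^2\le CL^{-3}.
$$
The harmonics of degree at most $L$ span a space of dimension $O(L^d)$, so the width bound of Thm. 4 holds with $\beta=3/(2d)$.

(1) *Upper bound under (a).* Choose a smooth even $G$ equal to $\pm1$ on $\operatorname{supp}\nu_\pm$, and write $G=Tg$. The dictionary $\{G(w)\psi_w:w\in\operatorname{supp}\nu\}$ has margin at least $1/\|g\|$. Its closed convex hull contains $f/|\nu|(\mathbb S^d)$, so Thm. 4 applies.

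(2) *Upper bound under (b).* Let $\rho$ be uniform. The set $\mathcal G$ in Lemma 7 is nonempty and rotation invariant, so it is the whole dictionary. The operator $A=\mathbb EQ_S$ commutes with $O(d+1)$. By Schur's lemma it acts on the harmonics of degree $\ell$ as a scalar $A_\ell\ge0$.

If $\eta_\ell\ne0$, a unit harmonic of degree $\ell$ satisfies $Y=\int\eta_\ell^{-1}Y(w)\psi_w\,d\rho(w)$. Lemma 7 gives
$$
A_\ell=\mathbb E\|Q_SY\|^2\le CN^{-1-3/d}(1+\ell)^{d+3}.
$$
Only these degrees occur in $f$. Hence $\|Af\|\le CN^{-1-3/d}\|f\|_{H^{d+3}}$.

(3) *Lower bound.* We use the standard test-function argument from cubature. Let $\nu_e$ be the even part of $\nu$, and let $m_0>0$ be the mass of the absolutely continuous part of $|\nu_e|$. Fix a smooth even $G$ within $m_0/4$ of $d\nu_e/d|\nu_e|$ in $L^1(|\nu_e|)$.

Given $w_1,\dots,w_N$, put $\delta=\epsilon N^{-1/d}$. Take the indicator of the set of points at distance more than $2\delta$ from all $\pm w_i$, and convolve it with a smooth zonal mollifier of radius $\delta$. The result $\chi$ is even and takes values in $[0,1]$. It vanishes at each $w_i$ and equals $1$ outside a set of measure at most $C\epsilon^d$. Its derivatives of order $k$ are $O(\delta^{-k})$, so interpolation gives $\|G\chi\|_{H^s}\le C\delta^{-s}$.

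By absolute continuity, we can fix $\epsilon>0$, independently of $N$ and the $w_i$, so that $\int\chi\,d|\nu_e|\ge m_0/2$. Write $G\chi=Ty$ with $\|y\|\le C\delta^{-s}$. Then $y$ is orthogonal to every $\psi_{w_i}$, and
$$
\langle f,y\rangle=\int G\chi\,d\nu_e\ge m_0/4.
$$
Thus $\sigma_N(f)^2\ge c\,\delta^{2s}\ge cN^{-1-3/d}$. Combining this with Prop. 1 and the upper bound proves the theorem. ∎
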